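# How Wrong Can Proportional Adjustment Be? Sharp Bounds on the Cox Treatment Coefficient under Nonproportional Nuisance Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a treatment has a constant conditional log hazard ratio $\theta$, while the effects of the adjustment covariates vary arbitrarily over time. We determine which treatment coefficients a partially linear proportional hazards fit can then produce. In a balanced randomized trial with independent censoring and $\theta>0$, the possible population values form exactly an explicit interval $(0,\zeta_+(\theta))$. The sign is therefore always correct, but the effect can be almost erased or substantially exaggerated. For small effects and any bounded randomized exposure, the sharp exaggeration factor is $2.5569\ldots$, the root of $\kappa=2+2e^{-\kappa/2}$. For large effects, $\zeta_+(\theta)\sim e^\theta$. No finite bound exists if the adjustment is linear or if censoring depends on the covariates. Conversely, allowing for nonproportional nuisance effects when there are none multiplies the efficient variance in a balanced trial by at most $\cosh^2(\theta/2)$.

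*Keywords:* Attenuation, Least-false parameter, Model misspecification, Randomized trial, Survival analysis.

## 1 Introduction

Covariate adjustment in survival analysis usually rests on the proportional hazards (PH) model of Cox (1972). Zhong, Mueller and Wang (2022) free the functional form of the adjustment by fitting $h_0(t)\exp\{\zeta^\top Z+f(X)\}$ with a neural network $f$. The FLEXI–Haz model of Ben Arie and Gorfine (2025) has hazard $\exp\{\theta^\top Z+g(t,X)\}$, and so also drops proportionality in $X$. Their argument for this step is that the PH coefficient is otherwise biased.

In every nonproportional design of their simulation study, the mean PH estimate has the correct sign and is too small in magnitude, by at most 13%. We ask how much of this pattern is a law. *If the FLEXI–Haz model holds with coefficient $\theta$, which values can the PH coefficient take?*

A misspecified Cox estimator converges to the maximizer of a population partial likelihood (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). Bounds on this limit mainly concern omitted covariates. When treatment is the only regressor retained, its effect is attenuated (Gail, Wieand and Piantadosi, 1984; Struthers and Kalbfleisch, 1986; Bretagnolle and Huber-Carol, 1988). Bifenzi and Jacqmin-Gadda (2026) review this literature. For covariates that are included but modelled wrongly, Kong and Slud (1997) and DiRienzo and Lagakos (2001) study validity under the null hypothesis.

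The closest work is Lin (2007), who examined our problem numerically for one binary or uniform adjustment covariate. She or he found that the sign and size of the bias depend on the configuration. We know of no earlier bound that holds for all nonproportional nuisance effects.

### 1.1 Contribution 1: The Exact Range of the PH Coefficient

We find the range of the PH coefficient in a balanced trial at every effect size. The range is taken over all bounded $g$, all distributions of $X$, and all independent censoring laws. For example, a true hazard ratio of $2$ can be reported as any number between $1$ and about $5.6$, and as no other.

The upper bound comes from one consequence of the score equations: observed and fitted events have the same mean logarithm of a censoring-weighted cumulative baseline hazard. This reduces the problem to an inequality for a single monotone function. Sharpness follows by combining rescaled copies of one extremal survival curve into a trial with finitely many covariate profiles.

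### 1.2 Contribution 2: The Cost of Flexible Adjustment

We also bound what FLEXI–Haz loses when PH is true. At hazard ratio $2$ in a balanced trial, its efficient standard error exceeds that of the PH model by at most 6.1%, whatever the covariate and censoring distributions.

## 2 Model Formulation

Let $U$ be the event time, $C$ the censoring time and $\tau<\infty$ the end of follow-up. We observe $Z\in\mathbb R^p$, $X\in\mathbb R^d$, $T=\min(U,C,\tau)$ and $\Delta=\mathbf 1(U\le C\wedge\tau)$. Put $Y(t)=\mathbf 1(T\ge t)$. The true hazard is
$$
e^{\theta^\top Z}h(t,X),\qquad h=e^g .
$$
Write $H(t,x)=\int_0^th(s,x)\,ds$, $S=e^{-H}$ and $G(t,x)=\Pr(C\ge t\mid X=x)$.

The partially linear PH model has population log-likelihood
$$
\ell(\zeta,\alpha,f)=\mathbb E\Big[\Delta\{\zeta^\top Z+\alpha(T)+f(X)\}-\int_0^\tau Y(t)e^{\zeta^\top Z+\alpha(t)+f(X)}dt\Big].
$$
The **PH coefficient** $\zeta^*$ is the $\zeta$-component of its maximizer over $\zeta\in\mathbb R^p$ and bounded measurable $\alpha,f$. Lemma 1 shows that it exists and is unique. Maximizing over $\alpha$ alone gives the population version of the partial likelihood used by Zhong et al. (2022). When $X$ has finite support, $\zeta^*$ is the probability limit of the ordinary Cox estimator with $X$ entered as a factor.

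To state the bound, fix $\theta>0$, put $r=e^\theta$, and define on the real line
$$
\rho(s)=e^{-s}+re^{-rs},\qquad B(s)=\frac{r+1}{r-1}\cdot\frac{e^{-s}-e^{-rs}}{\rho(s)} .
$$
For $v,b\ge0$ let
$$
\Psi(v,b)=\int_{-v}^0\rho(s)\{b|B(s)|-1\}\,ds-\int_0^\infty\rho(s)e^{bB(s)}ds ,
$$
and set
$$
v_+=\min\Big\{v\ge0:\ \max_{b\ge0}\Psi(v,b)\ge0\Big\},\qquad \zeta_+(\theta)=(r-1)v_+ . \tag{2.1}
$$
The function $\Psi$ is concave in $b$, so (2.1) is easy to evaluate. Numerically, $\exp\{\zeta_+(\log2)\}\approx5.6$.

## 3 Theory for $\zeta^*$

### 3.1 Assumptions

**A1.** The function $g$ is bounded and measurable, $Z$ is bounded, and $\mathbb E\operatorname{Var}(Z\mid X)$ is positive definite.

**A2.** Given $X$, $C$ is independent of $(U,Z)$, and $\inf_xG(\tau,x)>0$.

**A3.** $Z$ is independent of $X$.

**A4.** $G(t,x)$ does not depend on $x$.

A **balanced trial** is a model satisfying A1–A3 with $Z\sim\text{Bernoulli}(1/2)$. Interchanging the arms turns each statement for $\theta>0$ into one for $\theta<0$.

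### 3.2 Results

The proofs are in Supplementary Appendix A. The first result does not need randomization.

**Theorem 1.** *Under A1–A2 with $p=1$, $\operatorname{sign}\zeta^*=\operatorname{sign}\theta$.*

Attenuation, by contrast, is not a law. A binary prognostic factor whose effect wanes already causes exaggeration.

**Proposition 1.** *Consider a balanced trial with $\theta>0$ in which $X$ has support $\{0,1\}$. Suppose that $h(t,1)>h(t,0)$ for all $t$ and that $H(\tau,0)+H(\tau,1)\le2\theta/(e^\theta-1)$. If $h(t,1)/h(t,0)$ is strictly decreasing, then $\zeta^*>\theta$. If it is strictly increasing, then $\zeta^*<\theta$.*

The main result gives the full extent of both kinds of bias.

**Theorem 2.** *Let $\theta>0$. Every balanced trial satisfying A4 has*
$$
0<\zeta^*<\zeta_+(\theta).
$$
*Every number in this interval equals $\zeta^*$ for some such trial, in which $X$ has finite support and $g$ is infinitely differentiable in $t$.*

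**Theorem 3.** *Let $\kappa_+=2.5569\ldots$ solve $\kappa=2+2e^{-\kappa/2}$. Then $\zeta_+(\theta)/\theta\to\kappa_+$ as $\theta\downarrow0$. For all $\theta>0$,*
$$
e^\theta-1<\zeta_+(\theta)<e^\theta+\theta+1 .
$$

A true hazard ratio $r$ can thus be reported as more than $e^{r-1}$, but never as much as $re^{r+1}$. The constant $\kappa_+$ also governs unbalanced, continuous and multivariate exposures.

**Theorem 4.** *Assume A1–A4, and hold $g$, $G$ and the law of $(X,Z)$ fixed. Then*
$$
\zeta^*=\kappa\theta+o(\|\theta\|)\qquad(\theta\to0),
$$
*where the scalar $\kappa$ does not depend on the law of $Z$ and satisfies $0<\kappa\le\kappa_+$. The supremum of $\kappa$ over models with finitely supported $X$ is $\kappa_+$.*

First-order proportionality under misspecification is a familiar phenomenon (Solomon, 1984). The new part of Theorem 4 is the sharp constant.

The upper bound needs both independent censoring and an unrestricted $f$.

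**Theorem 5.** *Fix $\theta>0$.*

*(a) Over balanced trials that need not satisfy A4, the range of $\zeta^*$ is $(0,\infty)$.*

*(b) If $f$ is restricted to be linear, the population treatment coefficient is unbounded above. This holds even over balanced trials with $X\in\{-1,0,1\}$ and no censoring before $\tau$.*

## 4 The Cost of Flexible Adjustment

Suppose that PH holds. The efficient informations for scalar $\theta$ with unrestricted $g$ and in the partially linear PH model are, respectively,
$$
I=\mathbb E\big[\Delta\{Z-\mathbb E(Z\mid T,X,\Delta=1)\}^2\big],\qquad
I_{\rm PH}=\inf_{\alpha,f}\mathbb E\big[\Delta\{Z-\alpha(T)-f(X)\}^2\big]
$$
(Sasieni, 1992; Zhong et al., 2022). The first is the quantity estimated in Section 4.3 of Ben Arie and Gorfine (2025). The following bound is proved in Supplementary Appendix B.

**Theorem 6.** *In every balanced trial, $1\le I_{\rm PH}/I\le\cosh^2(\theta/2)$.*

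At hazard ratio $2$ or $1/2$ the bound is $9/8$. We do not claim that it is attained.

## 5 Discussion

Linear Cox, partially linear Cox and FLEXI–Haz adjustment differ qualitatively in a balanced trial with independent censoring. The first can exaggerate a constant conditional effect without limit. The second can exaggerate it up to exactly $\zeta_+(\theta)$. The third targets $\theta$, at a relative variance cost of $O(\theta^2)$ for small effects.

These are population results. Our trials approaching $\zeta_+$ have many profiles and heavy censoring, so the bound describes what can be guaranteed rather than what is typical. Proposition 1 shows that exaggeration itself needs neither feature. The exact range at fixed $\theta$ under unequal allocation, or under a lower bound on the event probability, remains open.

---

# Supplementary File

## A Proofs for Section 3

Define the true and fitted event measures on $(t,x,z)$ by
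$$
d\mu=e^{\theta^\top z}h\,G\,S^{\exp(\theta^\top z)}\,dt\,dP_{X,Z},\qquad
d\tilde\mu=e^{\zeta^\top z+\alpha+f}\,G\,S^{\exp(\theta^\top z)}\,dt\,dP_{X,Z}.
$$
We write $\mu(\varphi)=\int\varphi\,d\mu$. Let $m(t)$ be the density of the time marginal of $\mu$, and let $\delta(x)=\Pr(\Delta=1\mid X=x)$.

**Lemma 1.** *Assume A1–A2.*

*(i) For each $\zeta$ there are bounded $\alpha,f$ for which $\mu$ and $\tilde\mu$ have the same $t$-marginal and the same $x$-marginal. The sum $\alpha+f$ depends continuously on $(\theta,\zeta,h)$, with supremum norms on functions. This also holds for bounded $h\ge0$, provided $m$ and $\delta$ are bounded away from zero.*

*(ii) These functions maximize $\ell(\zeta,\cdot,\cdot)$. The resulting profile likelihood is strictly concave, has gradient $D(\zeta)=(\mu-\tilde\mu)(z)$, and has a unique maximizer.*

*Proof.* (i) We use the standard contraction argument for matrix scaling (Franklin and Lorenz, 1989). The kernel $K(t,x)=\mathbb E\{e^{\zeta^\top Z}Y(t)\mid X=x\}$ is bounded away from zero and infinity, as are $m$ and $\delta$. The marginal conditions read
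$$
\alpha(t)=\log m(t)-\log\mathbb E\{K(t,X)e^{f(X)}\},\qquad
f(x)=\log\delta(x)-\log\int_0^\tau K(t,x)e^{\alpha(t)}dt .
$$
The derivative of either right side in its functional argument is minus a Markov kernel. Any two rows of this kernel have density ratio at least $\epsilon=(\inf K/\sup K)^2$. Each map therefore contracts the seminorm $\sup-\inf$ by the factor $1-\epsilon$.

The composition has a unique fixed point among bounded functions modulo constants. Since $\int m=\mathbb E\delta(X)$, the leftover additive constant is zero. Continuity follows because the contraction is locally uniform in the parameters.

(ii) The marginal conditions say that the derivatives of $\ell$ in $\alpha$ and $f$ vanish. Concavity gives
$$
\ell(\zeta',\alpha',f')\le\ell(\zeta,\alpha,f)+D(\zeta)^\top(\zeta'-\zeta),
$$
with strict inequality for $\zeta'\ne\zeta$ by A1. Thus $D$ is a continuous supergradient of the profile, hence its gradient.

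If $\chi$ is the fitted minus the true log-hazard, then $\ell=\text{const}-\mu(e^\chi-\chi)\le\text{const}-\mu(|\chi|)$. By A1–A2, $\mu(|\chi|)\ge c\|\zeta-\theta\|$ with $c>0$ not depending on $\alpha,f$. So the maximum is attained. ∎

From now on, $\tilde\mu$ is built from these $\alpha,f$. For scalar $Z$, $\zeta^*-\zeta$ has the sign of $D(\zeta)$.

For $\theta>0$ put
$$
a=r-1,\qquad w=\frac r{r+1},\qquad \pi(v)=\frac{re^{-rv}}{\rho(v)}=\operatorname{expit}(\theta-av).
$$
Direct calculation gives
$$
B=\frac{w-\pi}{aw(1-w)},\qquad B'=\frac{\pi(1-\pi)}{w(1-w)},\qquad \frac{\rho'}{\rho}=-1-a\pi. \tag{A.1}
$$
In particular, $B'>1$ on $(0,2\theta/a)$ and $B'<1$ outside $[0,2\theta/a]$.

These functions describe the true events of a balanced trial. Given $x$, the variable $v=H(t,x)$ has density under $\mu$ proportional to $\rho(v)$ times a nonincreasing function with bounded support. Hence:

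**(M)** Under $\mu$, given $x$, the law of $v$ is a mixture of the densities $\rho\mathbf 1_{[0,c]}/\int_0^c\rho$, $0<c<\infty$. Given $(v,x)$, the probability that $z=1$ is $\pi(v)$.

**Lemma 2.** *For $0<c<\infty$, $\int_0^c\rho(v)\{B(v)-v\}\,dv>0$ and $\int_0^c\rho(v)\{B'(v)-1\}\,dv\ge0$.*

*Proof.* On $(0,\infty)$, both $B'-1$ and $B(v)-v$ are first positive and then negative. It is therefore enough to show that both integrals are nonnegative at $c=\infty$.

The first then vanishes, since $\int_0^\infty\rho B=1+1/r=\int_0^\infty v\rho(v)\,dv$. Integrating by parts gives $\int_0^\infty\bar\rho\,(B'-1)=0$, where $\bar\rho(v)=e^{-v}+e^{-rv}$. Since $\rho/\bar\rho$ is decreasing, $\int_0^\infty\rho\,(B'-1)\ge0$. ∎

**Lemma 3.** *The minimum in (2.1) exists, and $\Psi(v_+,\cdot)$ has a maximizer $b>0$. For $v\ge0$ put $k(v)=\rho(v-v_+)$ and $\psi(v)=bB(v-v_+)$, and let $\psi^\pm$ be the positive and negative parts of $\psi$. Then*
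$$
\int_0^\infty ke^{\psi^+}\psi=0,\qquad \int_0^\infty ke^{\psi^+}(\psi^--1)=0. \tag{A.2}
$$
*Moreover, $b>a$, $v_+>1$, and $\psi(v)-\psi(0)\le bv$ for all $v\ge0$.*

*Proof.* The function $\Psi$ is continuous and is negative if $v=0$ or $b=0$. It tends to $-\infty$ as $b\to\infty$, locally uniformly in $v$. It tends to $+\infty$ as $v\to\infty$ if $b|B(-\infty)|>1$. So $v_+$ and $b$ exist, and $\partial_b\Psi=\Psi=0$ there. These two equations are (A.2).

*The bound on $b$.* Put $k_1(v)=k(v)\pi(v-v_+)/w=(r+1)e^{-r(v-v_+)}$. By (A.1), $k_1-k$ is a multiple of $k\psi$. Thus (A.2) gives
$$
\int k\psi^-=\int ke^{\psi^+}=\int k_1e^{\psi^+}\ge\int k_1 .
$$
On the other hand, $k\psi^-=(b/a)\{1-e^{a(v-v_+)}\}^+k_1\le(b/a)(1-e^{-av_+})k_1$. Hence
$$
b\ge a/(1-e^{-av_+})>a. \tag{A.3}
$$

*The bound on $v_+$.* Suppose $v_+\le1$. By (A.3) and $re^{-a}\le1$,
$$
bB(2)\ge\frac{(r+1)(1+e^{-a})}{1+re^{-2a}}\ge r+1 .
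$$
The first equation in (A.2) can be written as
$$
\int_0^{v_+}e^{rv}(1-e^{-av})\,dv=\int_0^\infty e^{-v}(1-e^{-av})e^{bB(v)}dv .
$$
The left side is at most $(1-e^{-a})(e^r-1)/r$. Keeping only $v\ge2$, the right side is at least $(1-e^{-2a})e^a=(1-e^{-a})(e^a+1)$. It follows that $2+a\le(e-1-a)e^a<(2-a)e^a$. This is impossible, since the power series shows that $(2-a)e^a\le2+a$.

*The bound on $\psi$.* We must show that $B(s)-s$ is maximized over $[-v_+,\infty)$ at $s=-v_+$. This function increases only on $[0,2\theta/a]$, and $v_+>1$. So it suffices to prove
$$
B(2\theta/a)-2\theta/a\le B(-1)+1 .
$$
By (A.1), this is $(1-\theta)/(1+\cosh\theta)\le1/(1+re^a)$, or equivalently
$$
(1-\theta)e^{\theta+a}\le\theta+\cosh\theta .
$$
The case $\theta\ge1$ is trivial. For $\theta<1$, comparing power series gives $\log(1-\theta)+e^\theta-1\le-\theta^3/6$. Also
$$
\log(\theta+\cosh\theta)\ge\log(1+\theta+\theta^2/2)\ge\theta-\theta^3/6,
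$$
where the last step follows by differentiation. Together these prove the inequality. ∎

The next lemma is the core of the upper bound.

**Lemma 4.** *Let $0<c<\infty$. Let $y$ be nondecreasing and bounded above on $(0,\infty)$, and integrable on $(0,c)$, with $\int_0^c\rho\,(y-bB)=0$. Then*
$$
\int_0^\infty ke^y(y-\psi-1)>0 .
$$

*Proof.* Define
$$
\Phi_v(s)=k(v)\int_{\psi^+(v)}^s\{\xi-\psi(v)\}e^\xi\,d\xi .
$$
By the second equation in (A.2), the integral in the lemma equals $\int_0^\infty\Phi_v(y(v))\,dv$. Note that $\Phi_v(s)\ge0$ if $s\ge0$ or $\psi(v)\ge0$.

Put $\gamma=k(0)|\psi(0)|/\rho(0)$. By (A.1), $(\log k/\rho)'$ lies in $(-a,0)$. Since $\psi^-$ is nonincreasing and $b>a$,
$$
k(v)\psi^-(v)\le\gamma\rho(v)\le k(v)|\psi(0)|e^{bv}.
$$
We claim that for all real $s$,
$$
\Phi_v(s)\ge\gamma\rho(v)(s-bv). \tag{A.4}
$$

- For $s\le0$, we have $\Phi_v(s)\ge k\psi^-s\ge\gamma\rho s$.
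- For $0\le s\le bv$, the left side is nonnegative and the right side is nonpositive.
- For $s\ge bv$, Lemma 3 gives $s-\psi(v)\ge|\psi(0)|$. Hence $\Phi_v'(s)\ge k|\psi(0)|e^{bv}\ge\gamma\rho$, and we integrate from $bv$.

The hypothesis forces $y(c)>0$, so $\Phi_v(y(v))\ge0$ for $v\ge c$. By (A.4) and Lemma 2,
$$
\int_0^\infty\Phi_v(y(v))\,dv\ge\gamma\int_0^c\rho\,(y-bv)\,dv=\gamma b\int_0^c\rho\,(B-v)\,dv>0. \qquad∎
$$

For the constructions we use balanced trials with finitely many profiles $j$. Let $m_{jz}(t)$ be the density of $\mu(dt,j,z)$, and let $R_{jz}(t)=\Pr(T\ge t,X=j,Z=z)$. Maximizing $\ell$ over $\alpha$ gives, up to a constant, the concave function
$$
L(\zeta,f)=\sum_{j,z}\int_0^\tau m_{jz}(t)\Big\{\zeta z+f_j-\log\sum_{i,z'}e^{\zeta z'+f_i}R_{iz'}(t)\Big\}dt. \tag{A.5}
$$
We fix one $f_j$ at zero. The maximizing $\zeta$ is unchanged if all $m_{jz}$ are multiplied by one constant, or if $R_{jz}(t)$ is multiplied by a positive function of $j$ or of $t$. We use the following consequence of dominated convergence and concavity (Andersen and Gill, 1982, Appendix II).

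**(C)** Suppose that, after such normalizations, the $m_{jz}$ converge in $L^1$ and the $R_{jz}$ converge boundedly almost everywhere, with $\sum_{j,z}R_{jz}$ bounded away from zero. Then $L$ converges pointwise. If the limit has a unique maximizer, the maximizers converge to it.

**Lemma 5.** *Let $\theta\ge0$, $w_1=r/(r+1)$ and $w_0=1-w_1$. Let $S_0,Q:[0,\infty)\to[0,1]$ be nonincreasing, with $S_0=1$ on $[0,1]$, $S_0=0$ beyond some $u_1>1$, $Q(0)=1$ and $\inf Q>0$. For $z=0,1$ put $M_z=\int QS_0^{r^z}$, and let $e^{\xi_z}$ have density $QS_0^{r^z}/M_z$. Suppose that*
$$
w_0\mathbb E\xi_0+w_1\mathbb E\xi_1<0. \tag{A.6}
$$
*Then there are balanced trials with finitely many profiles along which $\zeta^*\to\theta+\log(M_0/M_1)$. If $Q\equiv1$, they satisfy A4. If also $\theta=0$, then at $\zeta=0$ they satisfy*
$$
\frac{(\tilde\mu-\mu)(H)}{\mu(1)}\to\frac1{M_0}\int S_0\log(1/S_0).
$$

*Proof. Step 1: prescribing the fit.* Fix $0<\epsilon<-\sum_zw_z\mathbb E\xi_z$. Put $t_j=e^{j\epsilon}$ for $1\le j\le J$, $t_{J+1}=\tau=u_1t_J$ and $N=u_1/\epsilon$. On $[0,\tau]$ define
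$$
R_{jz}(t)=\frac{(QS_0^{r^z})(t/t_j)}{t_j}\quad(j\le J),\qquad R_{J+1,z}(t)=\frac N\tau,\qquad q_{jz}=\frac{w_zR_{jz}}{JM_z+N}.
$$
Then $q=\sum_{j,z}q_{jz}$ is a probability density bounded away from zero and infinity. Let $n_j=\sum_z\int q_{jz}$. For $j\le J$,
$$
\int_0^{t_j}q-\sum_{i\le j}n_i=\sum_z\frac{w_zM_z}{JM_z+N}\Big[\sum_{l=1}^{J-j}\Pr(\xi_z\le-l\epsilon)+\frac{e^{-(J-j)\epsilon}}{\epsilon M_z}-\sum_{l=0}^{j-1}\Pr(\xi_z>l\epsilon)\Big].
$$
Since $\Pr(\xi_z\le-s)\le e^{-s}/M_z$, the middle term is at least $\sum_{l>J-j}\Pr(\xi_z\le-l\epsilon)$. The bracket is therefore at least $-\mathbb E\lceil\xi_z/\epsilon\rceil\ge-\mathbb E\xi_z/\epsilon-1$. For large $J$ the display is thus positive for every $j\le J$.

Cut $[0,\tau]$ into consecutive intervals $I_1,\dots,I_{J+1}$ with $\int_{I_j}q=n_j$. We have just shown that $I_j\subset[0,t_j]$. Put $m_{jz}=w_zq\mathbf 1_{I_j}$.

The arrays $(m_{jz})$ and $(q_{jz})$ have the same marginals in $t$, in $j$ and in $z$. Also $q_{jz}\propto e^{\zeta_Jz}R_{jz}$, where
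$$
e^{\zeta_J}=r\,\frac{JM_0+N}{JM_1+N}.
$$
So the gradient of (A.5) vanishes at $(\zeta_J,0)$. All $R_{jz}$ are positive near $t=0$, so (A.5) is strictly concave and this point is its unique maximizer.

*Step 2: realizing the arrays.* Put $Q_j(t)=Q(t/t_j)$ for $j\le J$ and $Q_{J+1}=1$. For a large parameter $\nu$, take
$$
\Pr(X=j)\propto e^{\nu t_j},\qquad G(t,j)=e^{-\nu t}Q_j(t),
$$
$$
h(t,j)=e^{\nu(t-t_j)}\frac{q(t)\mathbf 1_{I_j}(t)}{Q_j(t)}+\lambda_{j\nu}(t)+e^{-2\nu\tau}.
$$
Here $\lambda_{J+1,\nu}=0$. For $j\le J$, choose $0\le\lambda_{j\nu}\le\sqrt\nu$, vanishing on $[0,t_j]$, so that $\exp(-\int_0^t\lambda_{j\nu})\to S_0(t/t_j)$ almost everywhere as $\nu\to\infty$.

Since $I_j\subset[0,t_j]$, the integrals of the first and third terms of $h$ tend to zero. Hence the normalized at-risk probabilities converge to $R_{jz}$.

The event densities are proportional to $w_ze^{\nu(t_j-t)}Q_jhS^{r^z}$. The first term of $h$ contributes $m_{jz}S^{r^z}$, which tends to $m_{jz}$. The other two contribute at most $\nu^{-1/2}+\tau e^{-\nu\tau}$ in $L^1$. By (C), $\zeta^*\to\zeta_J$. Now let $J\to\infty$.

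Finally, let $\theta=0$ and $Q\equiv1$. By (C) applied with $\zeta=0$, the normalized $f$ converges to zero. The function $SH$ is bounded, and $H\to0$ uniformly on $I_j$. Dominated convergence gives, as $\nu\to\infty$,
$$
\frac{\mu(H)}{\mu(1)}\to0,\qquad \frac{\tilde\mu(H)}{\mu(1)}\to\frac{J\int S_0\log(1/S_0)}{JM_0+N}.
$$
Again let $J\to\infty$. ∎

### Proof of Theorem 1

Take $\alpha,f$ from Lemma 1 at $\zeta=0$, and put
$$
F(s,x)=\int_0^\tau Ge^shS^{e^s}dt-\int_0^\tau Ge^{\alpha+f}S^{e^s}dt .
$$
The first integral is the event probability under hazard $e^sh$, so it increases in $s$. The second strictly decreases in $s$. The equality of $x$-marginals gives $\mathbb E\{F(\theta Z,X)\mid X\}=0$. Therefore
$$
D(0)=\mathbb E\operatorname{Cov}\{Z,F(\theta Z,X)\mid X\},
$$
which has the sign of $\theta$. ∎

### Proof of Proposition 1

At $\zeta=\theta$, both measures give $z=1$ the conditional probability $\pi(H(t,x))$. Let $s(t)$ be the density of $(\mu-\tilde\mu)(dt,x=1)$. By the marginal conditions, $\int s=0$ and
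$$
D(\theta)=\int_0^\tau s(t)\big[\pi(H(t,1))-\pi(H(t,0))\big]dt .
$$
The hypotheses give $|\theta-aH(t,1)|\le\theta-aH(t,0)$. So $\pi(1-\pi)$ is at least as large at $H(t,1)$ as at $H(t,0)$. Since $h(t,1)>h(t,0)$, the bracket is strictly decreasing.

Given $t$, the odds of $x=1$ under $\mu$, divided by those under $\tilde\mu$, are a constant multiple of $h(t,1)/h(t,0)$. If this ratio decreases, $s$ is first positive and then negative, and $D(\theta)>0$. If it increases, the signs are reversed. ∎

### Proof of Theorem 2

*Upper bound.* Theorem 1 gives $\zeta^*>0$, so we must show $D(\zeta_+)<0$. Take $\alpha,f$ at $\zeta=\zeta_+$, and define
$$
u(t)=\int_0^tG(s)e^{\alpha(s)}ds,\qquad \varphi(t,z)=\frac{b(z-w)}{aw(1-w)}+\log u(t).
$$
By A4, $u$ does not depend on $x$. Since $u(t)\asymp t$, $\varphi$ is integrable under both measures. Let $\mu_x,\tilde\mu_x$ be their conditional probability laws given $x$. The marginal conditions give
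$$
\frac{b\,D(\zeta_+)}{aw(1-w)}=(\mu-\tilde\mu)(\varphi)=\mathbb E\big[\delta(X)\{\mu_X(\varphi)-\tilde\mu_X(\varphi)\}\big].
$$
It suffices to prove $\mu_x(\varphi)<\tilde\mu_x(\varphi)$ for each $x$.

Put $t(v)=\max\{t\le\tau:H(t,x)\le v\}$ and $y_0(v)=\log u(t(v))$. By (M) and (A.1), $\mu_x(\varphi)$ is an average of the numbers
$$
A_c=\int_0^c\rho\,(y_0-bB)\Big/\int_0^c\rho .
$$
Next, $\tilde\mu_x(dt,z)\propto e^{\zeta_+z}S(t,x)^{r^z}du(t)$, and
$$
S(t,x)^{r^z}=\int_0^\infty r^ze^{-r^zv}\,\mathbf 1\{t\le t(v)\}\,dv .
$$
The weights $e^{\zeta_+z}r^ze^{-r^zv}$, $z=0,1$, sum to $e^{-v_+}k(v)$, and the share of $z=1$ is $\pi(v-v_+)$. Apply Fubini's theorem and the identity $\int_0^{e^s}\log u\,du=e^s(s-1)$. This shows that $\tilde\mu_x(\varphi)-A_c$ is a positive multiple of
$$
\int_0^\infty ke^y(y-\psi-1),\qquad y=y_0-A_c .
$$
By Lemma 4 this is positive for every $c$, as required.

*Values near $\zeta_+$.* Define
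$$
S_0(u)=\int_0^\infty e^{-v}\,\mathbf 1\{u\le e^{\psi^+(v)}\}\,dv .
$$
This function equals one on $[0,1]$ and is positive exactly on $[0,e^{bB(\infty)})$. The same Fubini calculation applies to the measure $e^{\zeta_+z}S_0(u)^{r^z}du$. Its integrals of $z-w$ and of $\log u$ are multiples of $\int ke^{\psi^+}\psi$ and $\int ke^{\psi^+}(\psi^+-1)$. Both vanish by (A.2). In the notation of Lemma 5 with $Q\equiv1$, this says
$$
\zeta_+=\theta+\log(M_0/M_1),\qquad w_0\mathbb E\xi_0+w_1\mathbb E\xi_1=0. \tag{A.7}
$$
Setting $S_0$ to zero beyond $u_1\in(1,e^{bB(\infty)})$ strictly lowers both means, so Lemma 5 applies. Letting $u_1\uparrow e^{bB(\infty)}$ gives trials with $\zeta^*$ arbitrarily close to $\zeta_+$.

*Values near zero.* Fix $\zeta>0$, and choose $\epsilon>0$ with $(1-\epsilon)\operatorname{expit}\zeta>1/2$. Take $G\equiv1$ and $\tau=J+1$. Profile $0$ has probability $\epsilon$ and $h(t,0)=\mathbf 1_{[0,1]}(t)$. Profile $j\in\{1,\dots,J\}$ has probability $(1-\epsilon)/J$ and $h(t,j)=\nu\mathbf 1_{(j,j+1]}(t)$. Lemma 1(i) applies. The masses $d_j=\mu(x=j)$ satisfy
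$$
d_0\ge\epsilon/2,\qquad (1-e^{-\nu})(1-\epsilon)/J\le d_j\le1/J\quad(j\ge1).
$$

With $u(t)=\int_0^te^\alpha$, write $\tilde\mu(dt,j)=c_j\bar S(t,j)\,du(t)$, where $\bar S=(S+e^\zeta S^r)/(1+e^\zeta)$ lies between $S^r$ and $S$. For $j\ge1$ put $C_j=c_0+\sum_{i>j}c_i$. Profiles $1,\dots,j$ have total fitted mass $d_1+\dots+d_j$. Matching the time marginals on $[0,j+1]$ and on $(j,j+1]$ therefore gives
$$
d_0\le C_ju(j+1),\qquad d_j\ge e^{-r}C_j\{u(j+1)-u(j)\}.
$$
Hence $u(j)/u(j+1)\ge1-\eta$, where $\eta=2e^r/(\epsilon J)$.

For profile $j\ge1$, the fitted mass after time $j$, divided by that before time $j$, is thus at most
$$
\frac{\eta}{1-\eta}+e^{-\nu}(1-\eta)^{-J}.
$$
This is arbitrarily small if we take first $J$ and then $\nu$ large. Before time $j$, arm $1$ receives the fraction $\operatorname{expit}\zeta$ of this profile's fitted mass. So eventually $\tilde\mu(z)>1/2\ge\mu(z)$, that is, $D(\zeta)<0$. By Lemma 1(i) this persists when a small positive constant is added to $h$. The resulting trial satisfies A1 and has $\zeta^*<\zeta$.

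*Intermediate values.* In both constructions, approximate $g$ boundedly and almost everywhere by functions smooth in $t$. By (C) this changes $\zeta^*$ arbitrarily little. Any two of the resulting trials can be given the same $\tau$ and the same number of profiles, by rescaling time and splitting profiles into identical copies. Interpolate $P_X$, $g$ and $G$ linearly between them. By (C), $\zeta^*$ is continuous along the path, so it takes every intermediate value. ∎

### Proof of Theorem 3

The lower bound is the inequality $v_+>1$ of Lemma 3. For the upper bound, use (A.7). The density of $e^{\xi_z}$ is at most $1/M_z$, so $\mathbb E\xi_z\ge\log M_z-1$. Thus $w_0\log M_0+w_1\log M_1\le1$. Since $M_1>1$, we obtain $\log(M_0/M_1)<1/w_0=r+1$.

As $\theta\downarrow0$, $\rho(s)\to2e^{-s}$ and $B(s)\to s$. For $s\ge0$ we also have $B(s)\le s/\{4w(1-w)\}$. For $b<1$, dominated convergence gives
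$$
\tfrac12\Psi(v,b)\to\Psi_0(v,b)=b\Gamma-(e^v-1)-\frac1{1-b},\qquad\Gamma=(v-1)e^v+1 .
$$
For $v\ge1$ we have $\max_{0\le b<1}\Psi_0=(\sqrt\Gamma-1)^2-e^v$. This has the sign of $v-2-2e^{-v/2}$, and hence of $v-\kappa_+$. Therefore $\limsup v_+\le\kappa_+$.

With $v_+$ bounded, the equation $\Psi(v_+,b)=0$ gives $\int_0^\infty\rho e^{bB}=O(b)$, so $b$ is bounded too. At any limit point $(v,b_0)$ we have $v\ge1$, and Fatou's lemma gives $b_0<1$ and $\Psi_0(v,b_0)\ge0$. Hence $v\ge\kappa_+$. So $v_+\to\kappa_+$, and $a/\theta\to1$ finishes the proof. ∎

### Proof of Theorem 4

The two measures have equal mass, so $D(\zeta)=(\mu-\tilde\mu)(z-\mathbb EZ)$. Expand their densities in $\theta^\top z$ and $\zeta^\top z$. By A3 the zeroth-order terms vanish, whatever $\alpha$ and $f$ are. The continuity in Lemma 1(i) then gives
$$
D(\zeta)=\mu(1)\operatorname{Var}(Z)(\kappa\theta-\zeta)+o(\|\theta\|+\|\zeta\|),\qquad
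\kappa=1+\frac{(\tilde\mu-\mu)(H)}{\mu(1)},
$$
where the measures on the right are taken at $\theta=\zeta=0$.

For $\epsilon>0$ and small $\theta\ne0$, we thus have $D(\zeta)^\top(\zeta-\kappa\theta)<0$ on the sphere $\|\zeta-\kappa\theta\|=\epsilon\|\theta\|$. By concavity $\zeta^*$ lies inside it, which proves the expansion.

The quantity $\mu(1-H)$ is the derivative at $s=0$ of the event probability under hazard $e^sh$. It is nonnegative, so $\kappa>0$. The formula for $\kappa$ does not involve the law of $Z$. Taking $Z\sim\text{Bernoulli}(1/2)$ and applying Theorems 2 and 3 gives $\kappa\le\kappa_+$.

For sharpness put $\eta=\kappa_+/2$, so that $e^{-\eta}=\eta-1$. Let $S_0(u)=1$ for $u\le1$ and $S_0(u)=e^{-2\eta}u^{-\eta}$ for $u>1$. Then
$$
\int S_0=\eta,\qquad\int S_0(u)\log u\,du=0,\qquad\int S_0\log(1/S_0)=\eta(2\eta-1).
$$
Every truncation of $S_0$ satisfies (A.6) with $\theta=0$ and $Q\equiv1$. Lemma 5 therefore yields values of $\kappa$ tending to $2\eta=\kappa_+$. ∎

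### Proof of Theorem 5

(a) Fix $v>0$. Let $S_0$ equal $1$ on $[0,1]$, $e^{-v}$ on $(1,1+e^{rv}]$, and $0$ afterwards. Let $Q$ equal $1$ on $[0,\epsilon]$ and $\epsilon$ afterwards. As $\epsilon\downarrow0$, both $\mathbb E\xi_z\to-\infty$, while $M_0/M_1\to(2+e^{av})/3$. Since $v$ is arbitrary, Lemma 5 shows that $\zeta^*$ is unbounded. Theorems 1 and 2 and the interpolation argument give the range $(0,\infty)$.

(b) Fix $v>0$, and take $\tau=1$ and $G\equiv1$. Give $X=-1,0,1$ probabilities proportional to $1,\epsilon^4,\epsilon^6$, and set
$$
h(t,-1)=\epsilon^6,\qquad h(t,0)=\epsilon,\qquad h(t,1)=\epsilon+v\epsilon^{-1}\mathbf 1(t\le\epsilon).
$$
Profile $0$ has event mass of order $\epsilon^5$, and the others have mass $O(\epsilon^6)$. Parametrize the linear adjustment as $f(x)=(\beta-3\log\epsilon)x$. The risk-set weights of the three profiles are then proportional to $e^{-\beta},\epsilon,e^\beta$. After division by the total event mass and removal of a constant, (A.5) converges as $\epsilon\downarrow0$ to
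$$
w\zeta-\log\{e^{-\beta}(1+e^\zeta)+e^{\beta-v}(1+e^{\zeta-av})\}.
$$
Maximizing over $\beta$ leaves, up to a constant,
$$
w\zeta-\tfrac12\log(1+e^\zeta)-\tfrac12\log(1+e^{\zeta-av}).
$$
This has a unique maximizer. It exceeds $av/2$, because the derivative at $av/2$ is $w-1/2>0$. The maximizers converge as in (C), and $v$ is arbitrary. ∎

## B Proofs for Section 4

### Proof of Theorem 6

Additive functions form a subspace of the functions of $(T,X)$, so $I\le I_{\rm PH}$. The choice $\alpha+f\equiv1/2$ gives $I_{\rm PH}\le\mu(1)/4$. If $\theta=0$, then $I=\mu(1)/4$ and we are done.

By symmetry it remains to treat $\theta>0$. By (M), (A.1) and Lemma 2,
$$
I=\mu\big(\pi(H)\{1-\pi(H)\}\big)=w(1-w)\,\mu\big(B'(H)\big)\ge w(1-w)\,\mu(1).
$$
Hence $I_{\rm PH}/I\le1/\{4w(1-w)\}=\cosh^2(\theta/2)$. ∎
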